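# The price of discarding subgradients in descent methods for nonsmooth convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The augmented subgradient method for difference of convex (DC) optimization collects subgradients in a ball of radius $\tau$, makes an Armijo step along a convex combination of them and then discards them. Gradient sampling and several implementations of Goldstein's method follow the same scheme. We determine its worst-case cost in high dimension for $L$-Lipschitz convex functions whose initial level set has diameter at most one. Let $\varepsilon/L$ and $\tau$ be small, with $\tau\ge(\varepsilon/L)^2$. Every such method whose trial points are built from the subgradients and random vectors of the current iteration needs $\Omega(L^2\tau^{-1}\varepsilon^{-2})$ subgradients to reach accuracy $\varepsilon$. The augmented subgradient method attains this order. With its prescribed update of the radius, its complexity is $\Theta(\varepsilon^{-3})$. If trial points are arbitrary and subgradients are reused while they remain in the ball, then Armijo descent still needs $\Omega(L^2\tau^{-2/3}\varepsilon^{-2})$ subgradients. In contrast, keeping one aggregated vector between iterations gives the optimal order $\varepsilon^{-2}$. The upper bounds assume that the largest Armijo step is computed exactly.

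**Keywords** Nonsmooth optimization · Descent methods · Augmented subgradients · Lower complexity bounds

**Mathematics Subject Classification** 90C25 · 90C60 · 65K05

## 1 Introduction

We study descent methods for the problem

$$
\begin{cases}\text{minimize} & f(x)\\ \text{subject to} & x\in\mathbb R^n,\end{cases}\tag{1}
$$

with a convex Lipschitz objective. This is the simplest case, $f_2=0$, of minimizing a DC function $f=f_1-f_2$, so lower bounds for it are also lower bounds for DC optimization.

Bagirov, Hoseini Monjezi and Taheri [1] introduced the augmented subgradient method (ASM-DC) for DC problems. They found it robust, but it used more evaluations than most of its competitors. They attributed this to the fact that each iteration starts without the augmented subgradients found before. We ask how large this loss is in the worst case, and whether a better inner loop or line search can remove it.

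Earlier results related to this question fall into three groups. The first group concerns arbitrary methods for convex problems. In high dimension, the number of subgradients needed for accuracy $\varepsilon$ is of order $\varepsilon^{-2}$ [16]. The subgradient method attains this order, and so do some methods with exact line searches [7].

The second group concerns proximal bundle methods. The bound $O(\varepsilon^{-3})$ holds for a constant proximal parameter [11], and tuning this parameter gives $O(\varepsilon^{-2})$ [6].

The third group concerns methods which follow Goldstein [8] in combining subgradients from a ball of radius $\tau$. Examples are gradient sampling [2], the methods in [5, 12, 18] and the ASM-DC. For nonconvex functions, a combination of norm at most $\delta$ can be found with about $\tau^{-1}\delta^{-3}$ subgradients [18]. Kornowski [13] proved that this order is optimal, and Li and Pan [15] studied the corresponding question for weakly convex functions. The lower bound of [13] does not extend to convex functions, for which faster algorithms exist [14]. We know of no earlier lower bound that separates this group of methods from the order $\varepsilon^{-2}$ on convex problems.

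In this paper we prove such bounds. The objective is $L$-Lipschitz, its initial level set has diameter at most one, and only subgradient evaluations are counted. The lower bounds require high dimension, small $\varepsilon/L$ and small $\tau\ge(\varepsilon/L)^2$.

- Every descent method of the above type that rebuilds its direction at each iteration needs $\Omega(L^2\tau^{-1}\varepsilon^{-2})$ subgradients (Theorem 1). One explicit function works for all these methods, including randomized ones.
- Methods with Armijo steps that place their trial points freely, and reuse all subgradients from the current ball, need $\Omega(L^2\tau^{-2/3}\varepsilon^{-2})$ subgradients (Theorem 2).
- The ASM-DC matches the first bound. With the parameter update in [1, Algorithm 1], its complexity is $\Theta(\varepsilon^{-3})$ (Theorem 3).
- Keeping one aggregated augmented subgradient reduces this to $O(\varepsilon^{-2})$ (Theorem 4).

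Section 2 fixes the notation and recalls the ASM-DC. Section 3 defines the classes of methods and proves the lower bounds. Section 4 treats the ASM-DC and its modification, and Sect. 5 concludes the paper.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\bar B_\tau(x)$ for the closed ball of radius $\tau$ about $x$, and $e_j$ for coordinate vectors. The distance to a closed convex set $C$ is $d_C$, the projection onto it is $P_C$, and $t_+=\max\{t,0\}$.

Let $\mathcal F_L$ be the class of problems (1), in any dimension and with a given starting point $x_0$, such that $f$ is convex and $L$-Lipschitz and the level set
$$
\mathcal L_f(x_0)=\{x: f(x)\le f(x_0)\}
$$
has diameter at most one. The minimum value is denoted by $f^*$. A point $x$ is an *$\varepsilon$-solution* if $f(x)-f^*\le\varepsilon$.

An *oracle* is a map $g$ with $g(y)\in\partial f(y)$ for all $y$, and a *call* is one evaluation of $g$. We call $g$ a *gradient oracle* if each $g(y)$ is a limit of gradients of $f$ at points tending to $y$. The lower bounds below hold for every gradient oracle, so they do not depend on a rule for breaking ties.

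Following [1], the *augmented subgradient* at $x$ obtained from $\xi\in\partial f(y)$ is the pair $(\alpha,\xi)$ with
$$
\alpha=f(x)-f(y)-\xi^T(x-y).
$$
The point $x$ is *$(\tau,\delta)$-critical* if the closed convex hull of these pairs, over $y\in\bar B_\tau(x)$, contains a vector of norm at most $\delta$. Every convex combination $w=(\alpha,\xi)$ of augmented subgradients satisfies
$$
\alpha\ge0,\qquad f(z)\ge f(x)-\alpha+\xi^T(z-x)\quad\text{for all } z.\tag{2}
$$
For a problem in $\mathcal F_L$ and $x\in\mathcal L_f(x_0)$, taking a minimizer as $z$ in (2) gives
$$
f(x)-f^*\le 2\|w\|.\tag{3}
$$

For $f_2=0$, and without its final stopping test, the ASM-DC takes the following form. The restriction $\tau_0\le1$ is also used in the analysis in [1].

**Algorithm 1** (ASM-DC for Problem (1)).

**Data:** $0<c_2\le c_1<1$, $c_3\in(0,1)$, $\tau_0\in(0,1]$ and $\delta_0>0$. Iteration $l=0,1,\dots$ consists of the following steps.

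**Step 1.** Put $W=\{(0,g(x_l))\}$.

**Step 2.** Let $\bar w=(\bar\alpha,\bar\xi)$ be the shortest vector in $\operatorname{conv}W$, and let $\omega=\|\bar w\|$. If $\omega<\delta_l$, end the iteration with a *reduction*: $x_{l+1}=x_l$, $\tau_{l+1}=c_3\tau_l$, $\delta_{l+1}=c_3\delta_l$.

**Step 3.** Put $d=-\bar\xi/\omega$ and $y=x_l+\tau_ld$. If $f(y)-f(x_l)>-c_1\tau_l\omega$, make a *null step*: add the augmented subgradient obtained from $g(y)$ to $W$ and return to Step 2.

**Step 4.** Otherwise, let $\sigma\ge\tau_l$ be the largest number with $f(x_l+\sigma d)-f(x_l)\le-c_2\sigma\omega$. End the iteration with a *serious step*: $x_{l+1}=x_l+\sigma d$, $\tau_{l+1}=\tau_l$, $\delta_{l+1}=\delta_l$.

## 3 Lower bounds

We first describe the methods, then construct the test functions, and finally prove the two bounds.

### 3.1 Two classes of descent methods

**Definition 1** A method is *$\tau$-local* if its iterates satisfy
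$$
x_{l+1}=x_l-t_l\xi_l,\qquad t_l\ge0,\qquad \xi_l\in\operatorname{conv}\{g(y):y\in Y_l\}.
$$
Here $Y_l\subset\bar B_\tau(x_l)$ is a nonempty finite set of points at which the oracle has been called, at this iteration or an earlier one.

**Definition 2** A $\tau$-local method is *restarting* if $Y_l$ consists of the points $y_1,\dots,y_{k_l}$ of the calls made at iteration $l$, and
$$
y_i\in x_l+\operatorname{span}\{\zeta_1,\dots,\zeta_i,\ g(y_1),\dots,g(y_{i-1})\}.\tag{4}
$$
Here $\zeta_1,\zeta_2,\dots$ are standard Gaussian vectors drawn at this iteration, independently of each other and of the past. The method need not use them.

The coefficients in (4), the weights in $\xi_l$ and the numbers $t_l$ and $k_l$ are unrestricted. They may depend on the whole history and on full knowledge of $f$.

For $c\in(0,1)$ we consider the Armijo condition
$$
f(x_{l+1})\le f(x_l)-c\,\|x_{l+1}-x_l\|\,\|\xi_l\|\tag{A}
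$$
and the weaker condition
$$
f(x_{l+1})\le f(x_l)-c\min\{\tau,\|x_{l+1}-x_l\|\}\,\|\xi_l\|.\tag{D}
$$
Condition (D) also allows exact minimization along a direction for which the step of length $\tau$ has passed the Armijo test.

Iterations of Algorithm 1 with $\tau_l\le\tau$ are restarting and satisfy (A) with $c=c_2$, because $\|d\|\le1$ and $\|\bar\xi\|\le\omega$. The schemes of [5, 18] are also restarting, and so is gradient sampling [2] when its iterates are not perturbed. Definition 1 further allows sample points to be kept while they stay in the ball, as is done in [4]. Variable metric directions are not covered.

### 3.2 The test functions

Write $x=(s,p,v)\in\mathbb R\times\mathbb R^N\times\mathbb R^m$, where $N=0$ is allowed, and let $e_s$ be the unit vector of the variable $s$. Let $C$ be a closed convex set containing $0$ and $u/8$, for some $u=(1,\bar p,0)$ with $\|u\|\le2$. Define
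$$
f(x)=-\theta s+\max_{1\le j\le m}v_j+d_C(x)+\big(\|x\|-\tfrac14\big)_+,\qquad x_0=0.\tag{5}
$$

The first term is a gentle slope that the method has to follow. The second is the classical function of [16]. It makes short combinations of gradients expensive, since a convex combination of $k$ coordinate vectors has norm at least $k^{-1/2}$ (compare [9]). The set $C$ will be chosen to cut every expensive step short. The last term only bounds the level set.

**Proposition 1** *Let $0<\theta\le1/6$ and $m^{-1/2}\le\theta/32$.*

*(i) Problem (5) belongs to $\mathcal F_4$. Moreover, $f(0)=0$, $f^*\ge-\theta$ and $f(x)\ge-2\theta\|x\|$ for all $x$.*

*(ii) Every $x\in\mathcal L_f(0)$ satisfies $\|x\|\le1/2$, $d_C(x)\le\theta$ and*
$$
f(x)\ge-\theta s+d_C(x)-m^{-1/2}.\tag{6}
$$

*(iii) Every $(\theta/16)$-solution has $s\ge1/32$.*

*(iv) If $g$ is a gradient oracle and $\|y\|<1/4$, then*
$$
g(y)=-\theta e_s+(0,0,e_j)+\psi,
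$$
*where $\psi\in\partial d_C(y)$ and $j$ indexes a largest coordinate of the $v$-part of $y$.*

**Proof** The Lipschitz constant is at most $\theta+3$. Since $\max_jv_j\ge-\|v\|/\sqrt m$, we have
$$
f(x)\ge-2\theta\|x\|+d_C(x)+(\|x\|-1/4)_+.
$$
Thus $f(x)\le0$ implies $\|x\|\le1/2$. This in turn gives (6) and $f(x)\ge-\theta+d_C(x)$, which proves (i) and (ii).

Next, $f^*\le f(u/8)=-\theta/8$. By (6), a $(\theta/16)$-solution satisfies $-\theta/16\ge-\theta s-\theta/32$, and (iii) follows.

Finally, wherever $f$ is differentiable, so is each of its convex summands. Passing to the limit gives (iv). □

Definitions 1 and 2 and conditions (A) and (D) are unchanged when $f$ is multiplied by a positive number. For given $L$ and $\varepsilon$, the hard problem will be $(L/4)f$ with
$$
\theta=64\,\varepsilon/L.\tag{7}
$$
Its $\varepsilon$-solutions are the $(\theta/16)$-solutions of $f$, so the proofs can work with $f$ itself.

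### 3.3 Restarting methods

In this subsection $N=0$, $u=e_s$, and $C$ is the tube
$$
C=\{(s,v):\|v\|\le10\tau\}.\tag{8}
$$
A method could travel along the tube in one step if it found a combination of gradients with zero $v$-part. Such combinations exist near the wall of the tube, where the normal can cancel coordinate vectors. We show that a restarting method cannot obtain the coordinate vectors it would need.

Fix an integer $K\ge1$ and put $\eta=1/(16\sqrt K)$. For $v\in\mathbb R^m$ and an index set $J$, let $E_J$ be the span of $v$ and the vectors $e_j$, $j\in J$. We say that a subspace $Z\subset\mathbb R^m$ is *generic for $v$* if
$$
\|P_{E_J}\zeta\|\le\eta\|\zeta\|\qquad\text{for all }\zeta\in Z\text{ and all }J\text{ with }|J|\le K.\tag{9}
$$
The subspace $\{0\}$ is always generic.

**Proposition 2** *The span of $K$ independent standard Gaussian vectors is generic for $v$ with probability tending to one as $m\to\infty$, uniformly in $v$.*

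**Proof** Let $G$ be the $m\times K$ matrix formed by these vectors. For fixed $J$, the squared Frobenius norm $X$ of $P_{E_J}G$ is chi-squared with at most $K(K+1)$ degrees of freedom. Markov's inequality for $e^{X/4}$ gives
$$
\Pr\big(X>\eta^2m/4\big)\le2^{K(K+1)/2}e^{-\eta^2m/16}.
$$
There are at most $(m+1)^K$ sets $J$, and $G^TG/m$ tends to the identity in probability. Hence, with probability tending to one,
$$
\|P_{E_J}Gb\|\le\tfrac12\eta\sqrt m\,\|b\|\le\eta\|Gb\|
$$
for all $J$ and all $b\in\mathbb R^K$. □

**Proposition 3** *Let $m^{-1/2}\le\eta\tau$. Consider an iteration of a restarting method at $x=(s,v)$, where $\|x\|+\tau<1/4$, with $k\le K$ calls to a gradient oracle. Suppose that the $v$-parts of the Gaussian vectors it uses lie in a subspace $Z$ that is generic for $v$. Then the $v$-part $\nu$ of any convex combination of the computed subgradients satisfies*
$$
\|\nu\|\ge\frac1{4\sqrt k}.
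$$
*If $\|v\|>11\tau$, then also $\|\nu\|\ge1/3$.*

**Proof** Let $z_i$ be the $v$-part of $y_i$. By Proposition 1(iv), the $v$-part of $g(y_i)$ is
$$
e_{j_i}+\mu_iz_i/\|z_i\|,\qquad \mu_i\in[0,1],
$$
where $j_i$ indexes a largest coordinate of $z_i$. The second term is absent ($\mu_i=0$) if $\|z_i\|<10\tau$, and $\mu_i=1$ if $\|z_i\|>10\tau$. Let $\mu$ be the average of the $\mu_i$ with the weights of the given combination. Then
$$
\|\nu\|\ge k^{-1/2}-\mu.\tag{10}
$$
If $\|v\|<9\tau$, then $\mu=0$ and we are done. So assume that $\|v\|\ge9\tau$.

We claim that there is a unit vector $b$ with
$$
b^Tv\ge\|v\|/\sqrt2,\qquad b_{j_i}\ge-2\eta\quad(i=1,\dots,k).\tag{11}
$$
Let $I=\{j:v_j<-8\eta\tau\}$, and let $v_I$ be $v$ with the coordinates outside $I$ set to zero. One of the orthogonal vectors $v_I$ and $v-v_I$ has norm at least $\|v\|/\sqrt2\ge6\tau$. If this holds for $v-v_I$, then normalizing that vector gives (11).

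Otherwise take $b=v_I/\|v_I\|$. It suffices to show, by induction on $i$, that $j_i\notin I$. Suppose that $J=\{j_1,\dots,j_{i-1}\}$ does not meet $I$. Repeated use of (4) shows that $z_i\in Z+E_J$, so we can write
$$
z_i-v=\zeta+q,\qquad \zeta\in Z,\quad q\in E_J.
$$
By (9),
$$
\tau\ge\|z_i-v\|\ge\|\zeta-P_{E_J}\zeta\|\ge\|\zeta\|/2.
$$
Thus $\|\zeta\|\le2\tau$ and $\|q\|\le3\tau$. Applying (9) to one-element index sets gives $|\zeta_j|\le2\eta\tau$ for every coordinate $j$.

Since $J\cap I=\emptyset$, we have $q_I=\lambda v_I$ for some scalar $\lambda$, and $|\lambda|\le3\tau/(6\tau)=1/2$. Therefore, for $j\in I$,
$$
(z_i)_j=(1+\lambda)v_j+\zeta_j<-4\eta\tau+2\eta\tau=-2\eta\tau.
$$
The largest coordinate of $z_i$ is at least $-\|z_i\|/\sqrt m\ge-\eta\tau$. Hence $j_i\notin I$, which proves (11).

The first inequality in (11) gives
$$
\frac{b^Tz_i}{\|z_i\|}\ge\frac{\|v\|/\sqrt2-\tau}{\|v\|+\tau}\ge\frac12.
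$$
Together with the second one, this yields
$$
\|\nu\|\ge b^T\nu\ge\mu/2-2\eta.\tag{12}
$$
Adding (10) to twice (12), we obtain $3\|\nu\|\ge k^{-1/2}-4\eta\ge\frac34k^{-1/2}$. If $\|v\|>11\tau$, then $\mu=1$, and (12) gives $\|\nu\|\ge3/8$. □

**Theorem 1** *For every $c\in(0,1)$ there is $\gamma>0$ with the following property. Let $0<\varepsilon\le\gamma L$ and $(\varepsilon/L)^2\le\tau\le\gamma$. For sufficiently large $m$, consider the problem $(L/4)f$ in $\mathcal F_L$ given by (5), (7) and (8), with any gradient oracle. Then for every restarting $\tau$-local method satisfying (D), with probability at least $1/2$, no iterate computed with at most*
$$
\gamma\,\frac{L^2}{\tau\varepsilon^2}
$$
*calls is an $\varepsilon$-solution or a $(\tau,\varepsilon)$-critical point. If the method does not use the Gaussian vectors, this holds with certainty.*

**Proof** Put $B=100/\sqrt c$. Throughout the proof, $\gamma$ is sufficiently small in terms of $c$. By (7),
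$$
\theta\le64\gamma,\qquad\theta^2\le2^{12}\tau,
$$
and the permitted number of calls is $K=\lfloor2^{12}\gamma/(\tau\theta^2)\rfloor$.

All iterates $x_l=(s_l,v_l)$ lie in the level set, so Proposition 1(ii) gives
$$
\|v_l\|\le10\tau+\theta.\tag{13}
$$
Suppose that $0\le s_l<1/32$. Then $\|x_l\|+\tau<1/4$, and every subgradient of $(L/4)f$ on $\bar B_\tau(x_l)$ has $s$-component $-16\varepsilon$. Such an iterate is not $(\tau,\varepsilon)$-critical. By Proposition 1(iii), it is not an $\varepsilon$-solution either. It is therefore enough to prove that $0\le s_l<1/32$ for all iterates computed with at most $K$ calls.

We may assume that $K\ge1$. Since $K\le2^{24}\gamma\theta^{-4}$, we have
$$
\theta^2\le\frac1{8\sqrt K}.\tag{14}
$$
Take $m$ large enough for Propositions 1 and 3. Apply Proposition 2, conditionally on the past, to each of the first $K$ iterations. For large $m$, all the corresponding subspaces are generic with probability at least $1/2$. We work on this event. If no Gaussian vectors are used, we take $Z=\{0\}$ instead.

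Suppose that $k_0+\dots+k_{M-1}\le K$ and that $0\le s_l<1/32$ for all $l<M$. Then
$$
s_M=\sum_{l<M}\theta t_l\ge0,
$$
and we have to show that $s_M<1/32$. Let $\nu_l$ be the $v$-part of $\xi_l$. Condition (D) implies that, for $A\ge1$,
$$
t_l\|\nu_l\|\le A\tau\quad\Longrightarrow\quad t_l\|\nu_l\|^2\le\frac Ac\big(f(x_l)-f(x_{l+1})\big).\tag{15}
$$
The total decrease of $f$ is at most $\theta$.

We first bound the steps that start with $\|v_l\|\le11\tau$. For these, $f(x_l)\le-\theta s_l+12\tau$, whereas (6) gives
$$
f(x_{l+1})\ge-\theta s_{l+1}+\|v_{l+1}\|-11\tau.
$$
Since $f$ does not increase, $\|v_{l+1}\|\le23\tau+\theta^2t_l$, and so $t_l\|\nu_l\|\le34\tau+\theta^2t_l$. By Proposition 3 and (14), $\theta^2\le\|\nu_l\|/2$. Hence
$$
\|v_l\|\le11\tau\quad\Longrightarrow\quad t_l\|\nu_l\|\le68\tau.\tag{16}
$$

Now divide the indices $l<M$ into three sets.

*(a) Indices with $\|v_l\|>11\tau$.* Here $\|\nu_l\|\ge1/3$. By (13), we can apply (15) with $A=20+2\theta/\tau$. The contribution of these indices to $s_M$ is at most
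$$
\frac{9A\theta^2}{c}\le\frac{180\,\theta^2+18\cdot2^{12}\,\theta}{c}\le\frac1{128}.
$$

*(b) Indices with $\|v_l\|\le11\tau$ and $\|\nu_l\|\ge B\theta$.* By (15) and (16), their contribution is at most $68/(cB^2)\le1/128$.

*(c) Indices with $\|v_l\|\le11\tau$ and $\|\nu_l\|<B\theta$.* By (16) and Proposition 3,
$$
t_l\le\frac{68\tau}{\|\nu_l\|}\le\frac{68\tau B\theta}{\|\nu_l\|^2}\le1088\,B\tau\theta k_l.
$$
Their contribution is at most $1088\,B\tau\theta^2K\le1088\cdot2^{12}B\gamma\le1/128$.

Thus $s_M\le3/128<1/32$, and the theorem follows by induction on $M$. □

**Remark 1** Proposition 7 of [1], combined with the count of serious steps in the proof of Theorem 3 there, bounds the cost of finding a $(\tau,\delta)$-critical point. For fixed $\tau$ and $\delta$ and an initial gap $\Delta\ge\tau\delta$, the bound has order $\Delta L^2\tau^{-1}\delta^{-3}$, up to a logarithm. In Theorem 1 we have $\delta=\varepsilon$ and $\Delta\le16\varepsilon$. So no restarting method improves on that order, even for convex functions.

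**Remark 2** Condition (A) does not involve $\tau$. A restarting method that satisfies (A) and uses radii below $(\varepsilon/L)^2$ is therefore covered with $\tau=(\varepsilon/L)^2$, and it needs $\Omega(L^4/\varepsilon^4)$ calls. For level sets of diameter $R$, a change of scale replaces $L$ by $LR$ and $\tau$ by $\tau/R$ in Theorems 1 and 2. The bound of Theorem 1 then exceeds the classical one by the factor $R/\tau$.

### 3.4 Methods that reuse nearby subgradients

We now drop condition (4) and replace the tube by a polyhedron whose faces come into view one after another. The exponent $2/3$ below arises from the same balance as in the lower bound for ball optimization oracles in [3]. The additional point here is that each of about $\tau^{-2/3}$ stages costs about $L^2/\varepsilon^2$ new subgradients.

**Theorem 2** *For every $c\in(0,1)$ there is $\gamma>0$ with the following property. Let $0<\varepsilon\le\gamma L$ and $(\varepsilon/L)^3\le\tau\le\gamma$. There is a problem in $\mathcal F_L$ on which, for any gradient oracle, every run of a $\tau$-local method that satisfies (A) and reaches an $\varepsilon$-solution makes at least*
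$$
\gamma\,\frac{L^2}{\tau^{2/3}\varepsilon^2}
$$
*calls.*

**Proof** Let $\theta$ be given by (7), and put
$$
s_*=\frac c{64},\qquad\beta=\frac{16\theta}c,\qquad N=\left\lfloor\min\left\{\Big(\frac{s_*}{2\tau}\Big)^{2/3},\ \frac{s_*^2}{32\theta^2}\right\}\right\rfloor,\qquad h=\frac{s_*}N.
$$
For small $\gamma$ we have $N\ge1$, $\beta\le1/3$ and $\tau\le1/8$. The choice of $N$ gives
$$
\tau\sqrt{2N}\le h,\qquad\theta\sqrt{2N}\le s_*/4.\tag{17}
$$
Take $m$ with $m^{-1/2}\le\min\{\tau,\theta s_*\}$. In (5) let
$$
C=\{x:a_i^Tx\le ih,\ i=1,\dots,N\},\qquad a_i=(1,-\sqrt N\,e_i,0).
$$
Let $u=(1,\bar p,0)$, where every coordinate of $\bar p$ equals $N^{-1/2}$. Then $\|u\|=\sqrt2$, $a_i^Tu=0$ and $\|a_i\|\le\sqrt{2N}$.

Every $\psi\in\partial d_C(y)$ has the form $\sum_i\mu_ia_i$ with $\mu_i\ge0$, where $\mu_i>0$ only if constraint $i$ is active at $P_Cy$. Since $y-P_Cy=d_C(y)\psi$ and $a_i^Ta_j>0$ for all $i,j$, it follows that
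$$
\mu_i>0\quad\Longrightarrow\quad a_i^Ty\ge ih.\tag{18}
$$

Consider a run that reaches an $\varepsilon$-solution. By Proposition 1(iii), there is a first index $M$ with $s_M\ge s_*$.

*The last term of (5) is not seen.* We show by induction that $\|x_l\|\le1/16$ for $l<M$. If this holds for all $r<l$, then Proposition 1(iv) gives $u^T\xi_r=-\theta$, so $\|\xi_r\|\ge\theta/2$. By (6), $f(x_l)\ge-2\theta s_*$. Condition (A) now bounds the length of the path up to $x_l$ by $4s_*/c=1/16$.

Thus Proposition 1(iv) applies on $Y_l$ for every $l<M$. In particular, the $v$-parts of the iterates are nonpositive. The numbers $\pi_l=u^Tx_l$ satisfy
$$
s_{l+1}-s_l\le\theta t_l=\pi_{l+1}-\pi_l,\qquad\sum_{l<M}\theta t_l=\pi_M\le1.\tag{19}
$$

*Most progress is made with short vectors $\xi_l$.* Define the record $S_l=\min\{s_*,\max_{r\le l}s_r\}$. It rises from $S_0=0$ to $S_M=s_*$, and $S_{l+1}-S_l\le\theta t_l$. Call step $l<M$ *expensive* if $\|\xi_l\|<\beta$. The $v$-part of $\xi_l$ is a convex combination of at most $|Y_l|$ coordinate vectors, so an expensive step has $|Y_l|>\beta^{-2}$. By (A), $\sum_l t_l\|\xi_l\|^2\le\theta/c$. Hence all other steps together raise the record by at most
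$$
\frac{\theta^2}{c\beta^2}=\frac{s_*}4.\tag{20}
$$

*One expensive step makes little progress.* Suppose that $D=d_C(x_l)>4\tau$. For $y\in Y_l$ and $\psi\in\partial d_C(y)$, convexity gives
$$
\psi^T(x_l-P_Cx_l)\ge d_C(y)-\tau\ge D-2\tau>D/2.
$$
Then $\|\xi_l\|\ge1/2-\theta\ge1/3$. Consequently, an expensive step has $d_C(x_l)\le4\tau$, and so $f(x_l)\le-\theta s_l+4\tau$. From $f(x_{l+1})\le f(x_l)$, (6) and (19) we get
$$
d_C(x_{l+1})\le5\tau+\theta^2t_l.\tag{21}
$$

Let $i$ be the smallest integer with $(i-1)h>S_l$, so that $ih\le S_l+2h$. If $i>N$, then $S_{l+1}\le s_*\le S_l+2h$.

If $i\le N$, we claim that the coordinate $p_i$ vanishes at $x_0,\dots,x_{l+1}$. Indeed, suppose that it vanishes at $x_r$, where $r\le l$. By (17), every $y\in Y_r$ satisfies $a_i^Ty\le s_r+h<ih$. By (18), step $r$ leaves $p_i$ unchanged. This proves the claim, and therefore
$$
s_{l+1}=a_i^Tx_{l+1}\le ih+\sqrt{2N}\,d_C(x_{l+1}).
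$$
In both cases, (17) and (21) show that an expensive step satisfies
$$
S_{l+1}-S_l\le7h+\sqrt{2N}\,\theta^2t_l.\tag{22}
$$

*Counting the calls.* Group the indices $l<M$ by the value of $\lfloor\pi_l/h\rfloor$. Let $Q$ be the number of groups that contain an expensive step. In such a group, the steps before the last expensive one raise the record by at most $h$ in total, by (19). The last expensive step obeys (22). Using (17), (19) and (20), we obtain
$$
s_*\le\frac{s_*}4+8hQ+\frac{s_*}4,
$$
that is, $Q\ge N/16$.

Every $y\in Y_l$ satisfies $|u^Ty-\pi_l|\le\sqrt2\,\tau\le h$, so one point can serve at most three groups. The oracle has thus been called at no fewer than $N/(48\beta^2)$ distinct points. Since $\tau\ge(\varepsilon/L)^3$, the number $N$ is at least a constant multiple of $\tau^{-2/3}$, with the constant depending only on $c$. As $\beta=1024\,\varepsilon/(cL)$, the theorem follows. □

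## 4 Complexity of the augmented subgradient method

We now apply Theorem 1 to Algorithm 1 and prove the upper bounds. Put
$$
\kappa=\frac{(1-c_1)^2}{16L^2},\qquad\Delta_l=f(x_l)-f^*.
$$

### 4.1 The original method

The next estimate is standard. It appears in essentially this form in [1, Proposition 7] and in [12, 18].

**Proposition 4** *Let $\omega=\|\bar w\|\le L$, $\|w\|\le3L$ and $w^T\bar w\le c_1\omega^2$. Then the segment $[\bar w,w]$ contains a vector whose norm $\omega'$ satisfies*
$$
\omega'^2\le\omega^2-\kappa\omega^4,\qquad\text{and hence}\qquad\omega'\le\omega-\tfrac12\kappa\omega^3.
$$
*The assumptions hold for the vector $w$ added at a null step.*

**Proof** For $\lambda\in[0,1]$ we have
$$
\|\bar w+\lambda(w-\bar w)\|^2\le\omega^2-2\lambda(1-c_1)\omega^2+16L^2\lambda^2.
$$
The choice $\lambda=(1-c_1)\omega^2/(16L^2)$ gives the estimate.

At a null step, $\omega\le L$ because $(0,g(x_l))\in W$. The new vector $w=(\alpha,\xi)$ has $0\le\alpha\le2L\tau_l$, so $\|w\|\le3L$. Since $f(y)-f(x_l)=-\alpha+\tau_l\xi^Td$, the test in Step 3 reads
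$$
\alpha\omega/\tau_l+\xi^T\bar\xi<c_1\omega^2.
$$
As $\bar\alpha\le\omega\le\omega/\tau_l$, this implies $w^T\bar w<c_1\omega^2$. □

**Theorem 3** *Let $\rho=\tau_0/\delta_0$. There are constants $C_1,C_2>0$, depending only on $c_1,c_2,c_3$, such that the following hold.*

*(i) For every problem in $\mathcal F_L$ and every oracle, Algorithm 1 reaches an $\varepsilon$-solution after at most*
$$
C_1\frac{L^2}{\tau_\varepsilon\varepsilon^2}\ \text{ calls},\qquad\tau_\varepsilon=\min\{\tau_0,\ c_3\rho\varepsilon/2\}.
$$

*(ii) Fix $L$, $\tau_0$ and $\delta_0$. For every sufficiently small $\varepsilon$ there is a problem in $\mathcal F_L$ on which Algorithm 1, with any gradient oracle, needs at least $C_2L^2/(\rho\varepsilon^3)$ calls to reach an $\varepsilon$-solution.*

**Proof** (i) Consider the iterations with $\Delta_l>\varepsilon$. By Proposition 4, every null step raises $\omega^{-2}$ by at least $\kappa$. Initially $\omega^{-2}\ge L^{-2}\ge\kappa$. By (3), $\omega\ge\Delta_l/2$, so iteration $l$ makes at most $4/(\kappa\Delta_l^2)$ calls.

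A reduction requires $\delta_l>\varepsilon/2$. Since $\tau_l=\rho\delta_l$, the radius stays at least $\tau_\varepsilon$. Hence there are at most $\ln(1/\tau_\varepsilon)/\ln(1/c_3)$ reductions, and each costs at most $4/(\kappa\varepsilon^2)$ calls.

A serious step gives $\Delta_{l+1}\le(1-c_2\tau_\varepsilon/2)\Delta_l$. The sum of $\Delta_l^{-2}$ over the serious steps is therefore at most $2/(c_2\tau_\varepsilon\varepsilon^2)$. Adding the two contributions proves (i).

(ii) Put $\tau=32\rho\varepsilon/c_1$. For small $\varepsilon$, Theorem 1 applies with $c=c_2$. By Proposition 1(i), its objective vanishes at $x_0=0$ and is bounded below by $-32\varepsilon\|x\|$. A serious step from $x_0$ thus requires
$$
c_1\delta_l\le c_1\omega\le32\varepsilon,
$$
that is, $\tau_l\le\tau$. So the algorithm stays at $x_0$ until its radius is at most $\tau$. From then on it is a restarting $\tau$-local method satisfying (A), and it uses no Gaussian vectors. Theorem 1 gives (ii). □

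Thus, for fixed parameters, the complexity of the ASM-DC on $\mathcal F_L$ is $\Theta(\varepsilon^{-3})$. If instead we choose $\tau_0=\tau$ and $\delta_0\le\varepsilon/2$, then $\tau_\varepsilon\ge c_3\tau$, and (i) gives $O(L^2\tau^{-1}\varepsilon^{-2})$. The bound of Theorem 1 for $\varepsilon$-solutions is therefore sharp in its whole range.

**Remark 3** The experiments in [1] start from the radius one and use a very small tolerance from the beginning. By (i), this choice has the optimal order on $\mathcal F_L$ for accuracies above twice that tolerance. By Remark 2, it still loses a factor of order $R$ on level sets of large diameter $R$, when $\varepsilon$ is small.

### 4.2 Keeping one augmented subgradient

The following modification uses the aggregation idea of Wolfe [17] and Kiwiel [10].

**Algorithm 2** Proceed as in Algorithm 1, with one change in Step 1. For $l\ge1$, let $(\bar\alpha,\bar\xi)$ be the last vector $\bar w$ of iteration $l-1$, and put
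$$
W=\big\{(0,g(x_l)),\ (\alpha',\bar\xi)\big\},\qquad\alpha'=\bar\alpha+f(x_l)-f(x_{l-1})-\bar\xi^T(x_l-x_{l-1}).
$$

The pair $(\alpha',\bar\xi)$ describes at $x_l$ the same affine minorant of $f$ as $(\bar\alpha,\bar\xi)$ does at $x_{l-1}$. Hence (2), (3) and Proposition 4 remain valid. Algorithm 2 satisfies (A) and calls the oracle only in $\bar B_{\tau_l}(x_l)$. It escapes Theorem 2 because $\bar\xi$ may involve subgradients from distant points.

**Theorem 4** *For every problem in $\mathcal F_L$, every oracle and every $\tau_0\in(0,1]$, Algorithm 2 reaches an $\varepsilon$-solution after at most*
$$
\frac{432}{c_2(1-c_1)^2}\,\frac{L^2}{\varepsilon^2}+\frac{\big(\ln(2\delta_0/\varepsilon)\big)_+}{\ln(1/c_3)}+2
$$
*calls.*

**Proof** Consider the calls made while $\Delta_l>\varepsilon$. After each call and the subsequent computation of $\omega$ in Step 2, put
$$
\Phi=\omega+\Delta_l/c_2.
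$$
By (3), $\varepsilon/c_2<\Phi\le3\omega/c_2$. We compare $\Phi$ with its value $\Phi'$ after the next call.

After a reduction, the iterate is unchanged and $\bar w$ is kept, so $\Phi'\le\Phi$. After a null step, Proposition 4 gives
$$
\Phi'\le\Phi-\tfrac12\kappa\omega^3.\tag{23}
$$

We show that (23) also holds after a serious step. Since $\sigma$ is maximal and $f$ is continuous, $\Delta_l-\Delta_{l+1}=c_2\sigma\omega$. For $\xi=g(x_{l+1})$, convexity gives
$$
c_2\sigma\omega\ge\xi^T(x_l-x_{l+1})=\sigma\,\xi^T\bar\xi/\omega.
$$
Thus $w=(0,\xi)$ satisfies $w^T\bar w\le c_1\omega^2$. By Proposition 4, some convex combination of $\bar w$ and $w$ has norm at most $\omega-\frac12\kappa\omega^3$. Furthermore,
$$
0\le\alpha'\le\bar\alpha+\sigma\|\bar\xi\|^2/\omega\le\bar\alpha+\sigma\omega.
$$
Replacing $\bar\alpha$ by $\alpha'$ in that combination raises its norm by at most $\sigma\omega=(\Delta_l-\Delta_{l+1})/c_2$. This proves (23).

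Since $\omega\ge c_2\Phi/3$, inequality (23) implies
$$
\Phi'^{-2}\ge\Phi^{-2}+\kappa c_2^3/27.
$$
As $\Phi^{-2}<c_2^2/\varepsilon^2$, this can occur at most $27/(\kappa c_2\varepsilon^2)$ times. Every reduction requires $\delta_l>\varepsilon/2$, so there are at most $1+(\ln(2\delta_0/\varepsilon))_+/\ln(1/c_3)$ reductions. Adding the first call completes the count. □

## 5 Conclusions

On high-dimensional convex problems, discarding subgradients after each descent step multiplies the worst-case number of subgradient evaluations by a factor of order $1/\tau$, for small $\varepsilon/L$ and small $\tau\ge(\varepsilon/L)^2$. No inner loop or line search permitted by Definition 2 and condition (D) avoids this factor, and the ASM-DC is optimal within that class. With its prescribed parameter update, the ASM-DC has complexity $\Theta(\varepsilon^{-3})$.

The order $\varepsilon^{-2}$ returns when any one of three features is given up. The subgradient method gives up descent, Algorithm 1 with a constant unit radius gives up the small ball, and Algorithm 2 keeps one vector between iterations. Keeping only the subgradients from the current ball is not enough: for $\tau$ of order $\varepsilon$, Armijo descent then needs $\Omega(\varepsilon^{-8/3})$ calls.

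Two questions remain open. We do not know whether the exponent $2/3$ in Theorem 2 is sharp. We also do not know the exact complexity of restarting methods for radii much smaller than $(\varepsilon/L)^2$.
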